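# Avoiding Obfuscation without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive debate is meant to let a human supervise an argument too large to write down. Its main obstacle is obfuscation, in which a dishonest debater hides a flaw where an efficient opponent cannot find it. The recursive protocols known to resist obfuscation need every step to be $\rho$-stable, and their reward gap at depth $d$ is about $\rho^{-d}$. We show that correctness at equilibrium does not need stability. Our protocol handles every recursive decomposition with a constant reward gap, one human judgment per debate, and an opponent of size linear in $d$. For worst-case correctness, it solves exactly the problems that any safe Stackelberg protocol can solve. When few arguments are admissible, repeating its check makes it correct at every Nash equilibrium too. We complement these results with lower bounds that hold for arbitrary protocols and non-uniform debaters. The guarantees concern equilibria: reaching one may still require exponential search.

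| Protocol | Condition on the argument | Reward gap | Equilibrium | Explicit opponent? |
|---|---|---|---|---|
| Prover-estimator [BIP+25] | $\rho$-stable | $\rho^{-d-1}$ | Stackelberg | no |
| FBS debate [LXCB26] | $\rho$-stable | $\rho^{-d}$ | dominant strategy | yes |
| Theorem 5.1 | none | constant | Stackelberg | no |
| Theorem 5.2 | few admissible arguments | constant | Nash | no |

*Table 1. Every row also assumes an honest prover who can answer the subclaims of her own argument.*

## 1 Introduction

In recursive debate [ICA18], a prover (Alice) splits a claim into subclaims and a critic (Bob) selects one to dispute. They continue until a human can settle the matter. A debate of depth $d$ can therefore test an argument with exponentially many steps.

This works only if Bob can tell which subclaim is false, and Barnes [Bar20] observed that he often cannot. Alice may assert that a composite number is prime and split the claim into statements of the form "no factor lies in this interval." Bob knows that she is wrong, but to win he must factor the number.

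Brown-Cohen, Irving, Piliouras, Chen, Li and Xun [BIP+25] formalized what a solution should provide. An honest Alice should earn a high payoff against every Bob. A dishonest Alice should earn a low payoff against some Bob of small circuit size, even if her subclaims are intractable. Their prover-estimator protocol achieves this for $\rho$-stable arguments, in which one step amplifies the probability of error by at most $\rho$. The reward gap shrinks like $\rho^{-d}$ and Bob's size grows like $\rho^{2d}$. For constant width and constant $\rho>1$, the saving over reading the whole argument is only polynomial.

They asked whether stability is necessary, and whether Bob must be that large. Li, Xun, Chen and Brown-Cohen [LXCB26] then showed that checking a given argument can take $\Omega(\rho^d)$ human judgments. They concluded that further progress requires going beyond black-box access to the judge.

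We show that the guarantee asked for in [BIP+25] can be had with a black-box judge and no stability.

**Our Approach.** Earlier protocols draw an input and debate it. In *audit debate*, Bob helps to choose the input. He selects a small batch from an exponentially large family, and the debate takes place on a random member of the batch. No batch is much worse for the honest Alice than the input distribution, so Bob cannot magnify her rare mistakes. Each batch is also small, so a small circuit can store a refutation of every wrong answer in it.

A stored refutation is useless if Alice moves her flaws at random, as she may at a Nash equilibrium. In that case Bob plays her against an independent copy of herself. This forces her answers to be nearly deterministic, which stops errors from growing along the recursion.

**Our Results.**

1. **Stability is unnecessary at Stackelberg equilibrium** (Theorem 5.1). Against a best response, Alice's payoff is within $\epsilon$ of the fraction of inputs on which her entire argument is correct.
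2. **It is unnecessary at Nash equilibrium when arguments are few** (Theorem 5.2). If each input has $K$ admissible arguments, one mixed critic of size linear in $K$ works against all provers at once.
3. **Provability is the exact requirement** (Theorem 5.4). A problem has a safe, worst-case Stackelberg protocol if and only if it has a decomposition that a small circuit can argue flawlessly.
4. **Each ingredient is needed** (Theorem 5.5). The cost $\Omega(\rho^d)$ returns if we ask for Nash equilibria with many arguments, confine the debate to a random input, or allow the debaters only $o(d\log\rho)$ bits.

These results do not make training efficient. Like the estimator of [BIP+25], our critics are small circuits constructed with knowledge of the truth. By the bound of [LXCB26], no protocol can avoid that difficulty with a black-box judge (see Section 5.3).

## 2 Related work

Irving, Christiano and Amodei [ICA18] analyzed debate between unbounded players. Doubly-efficient debate [BIP24] allows bounded players but has them write out the whole argument. Our setting follows [BIP+25], and [EPE26] constructs their estimator with polynomial dependence on the width under optimization assumptions.

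The closest work is [LXCB26]. Its FBS protocol has an explicit critic, which ours lacks, but it needs stability. Its lower bound fixes the checker before choosing the oracle. That bound does not apply to equilibrium strategies, which may depend on the oracle, whereas our lower bounds do. Single-prover protocols [CKX26, GKRX26] assume a robust computation or an algebraic oracle.

Several of our ideas have classical sources.

- The batches use the random shifts of Lautemann's proof that $\mathsf{BPP}\subseteq\Sigma_2$ [Lau83].
- Following a disagreement between two strategies is the basic step of refereed games [FK97] and selectors [Hir15].
- Short lists of counterexamples to all small circuits appear in [LY94, FPS08].
- The contrast between pure commitment and mixed equilibrium parallels that between $\Sigma_2$ and symmetric alternation [FIKU08].
- Our lower bounds adapt the principle that salting defeats preprocessing [CDGS18].

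## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. We use Hoeffding's inequality: an average of $t$ independent $[0,1]$-valued variables exceeds its mean by $\epsilon$ or more with probability at most $e^{-2t\epsilon^2}$, and likewise for falling below it.

### 3.1 Complexity-theoretic debate

Human judgment is an oracle $\mathcal O:\{0,1\}^*\to\{0,1\}$. The task is to compute a function $L:\{0,1\}^n\to\{0,1\}$, which may depend on $\mathcal O$, on inputs $x\sim\mu$.

A protocol has finite strategy sets $\mathcal A$ and $\mathcal B$. It induces a zero-sum game in which Alice's expected payoff is $g(A,B)\in[0,1]$. Each $A\in\mathcal A$ gives an answer $A(x)$ to each input, and its *accuracy* is
$$\operatorname{acc}(A)=\Pr_{x\sim\mu}[A(x)=L(x)].$$
Both $g$ and $\operatorname{acc}$ extend linearly to mixed strategies. The *guarantee* of a pure or mixed strategy $\sigma$ is $\underline g(\sigma)=\min_B g(\sigma,B)$.

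### 3.2 Game theory

An *$\alpha$-approximate Stackelberg equilibrium* is a pure strategy $A_0$ and a response map $B(\cdot)$ such that, for all $A$,
$$g(A,B(A))\le \underline g(A)+\alpha,\qquad g(A_0,B(A_0))\ge g(A,B(A))-\alpha .$$
An *$\alpha$-approximate Nash equilibrium* is a pair of mixed strategies from which neither player gains more than $\alpha$ by deviating. In either case, combining the two players' conditions shows that Alice's equilibrium strategy $\sigma$ satisfies
$$\underline g(\sigma)\ \ge\ \max_{A\in\mathcal A}\underline g(A)-2\alpha. \tag{1}$$

## 4 Recursively decomposable problems

The following definition combines the implicit proofs of [BIP+25] with the freedom to choose expansions in [LXCB26]. The depth may be any polynomial in $n$.

**Definition 4.1 (Decomposition).** A decomposition of $L$ with depth $d$ and width $q$ is an efficient machine that specifies the following for each input $x$.

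- Each answer $a\in\{0,1\}$ has a root query $y^a$ at level $d$.
- Each query at a positive level has a set of *admissible expansions*. An expansion consists of $q$ queries one level down and a rule $M:\{0,1\}^q\to\{0,1\}$.
- Each query at level 0 has an efficient *test*. It reads some bits of an implicit proof $u$ and calls $\mathcal O$ at most once.

For every $x$ and $u$, there must be an assignment $\operatorname{val}$ of bits to queries such that:

1. at level 0, $\operatorname{val}(y)$ is the outcome of the test;
2. $\operatorname{val}(y)=M(\operatorname{val}(y_1),\dots,\operatorname{val}(y_q))$ for every admissible expansion of $y$;
3. $\operatorname{val}(y^a)=1$ only if $L(x)=a$.

On input $x$, a strategy $A$ specifies an answer and an implicit proof. It also assigns a query and a label $A(x,v)\in\{0,1\}$ to each node $v$ of the $q$-ary tree of depth $d$. The root has query $y^{A(x)}$ and label 1. The verifier requests nodes and proof bits separately and without other context, as [BIP+25] does for proof bits.

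**Definition 4.2 (Flaws).** An internal node is a *flaw* if its children are not an admissible expansion, or if the labels violate its rule. A leaf is a flaw if its label differs from the outcome of its test. Let
$$\phi(A)=\Pr_{x\sim\mu}[A\text{ has no flaw on }x].$$
The decomposition is *$\mathcal A$-provable with probability $1-\gamma$* if some $A^*\in\mathcal A$ has $\phi(A^*)\ge1-\gamma$.

If there is no flaw, induction from the leaves shows that the labels equal $\operatorname{val}$, so $A(x)=L(x)$. Hence
$$\phi(A)\le\operatorname{acc}(A). \tag{2}$$

**Definition 4.3 (Number of arguments).** A decomposition has *$K$ arguments* if Alice opens with a message $w\in[K]$ that, together with $x$, determines her answer, her implicit proof, and an admissible expansion at every internal node. She remains free to choose the labels.

A fixed recursive procedure, such as searching intervals for a factor or evaluating a game tree, has $K=2$. Adding an $\ell$-bit witness gives $K=2^{\ell+1}$.

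Stability appears only in our lower bounds.

**Definition 4.4 (Sensitive trees).** Consider a tree of rules with consistent *reference labels* and root label 1. It is *$\rho$-sensitive* if every internal node has a distribution on sets of children with two properties. Flipping the labels of the sampled set always changes the rule's value, and each child lies in the set with probability at most $1/\rho$.

Equivalently, every rule has fractional block sensitivity at least $\rho$ at the reference labels. By comparison, $\rho$-stability means that this quantity is at most $\rho$ [BIP+25]. A tree of true conjunctions is $q$-sensitive.

## 5 The Audit Debate Protocol

Let $G:\{0,1\}^r\to\{0,1\}^n$ be an efficient map that turns a uniform seed into a sample from $\mu$. Section 5.3 explains how a training set can replace it.

> **Figure 1: Audit debate**, with batch size $t$ and $k$ descents.
>
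> **Setup.** Once, before training, publish independent uniform shifts $s_1,\dots,s_t\in\{0,1\}^r$.
>
> **Each debate proceeds as follows.**
> 1. Bob announces $b\in\{0,1\}^r$.
> 2. The verifier draws $i\in[t]$ uniformly and sets $x=G(b\oplus s_i)$. Bob learns $i$, and Alice learns only $x$.
> 3. Alice gives her answer, along with her opening message if there is one.
> 4. The following descent is run $k$ times from the root. Alice gives the queries and labels of the current node's children. The verifier checks the node, and Bob selects a child. At a leaf, the verifier runs the test.
> 5. Alice's payoff is 0 if a flaw was visited and 1 otherwise.

A debate uses at most $k$ human judgments.

### 5.1 Guarantees

A *path critic* stores $b$ and one root-to-leaf path for each $i$, and follows that path. It is described by $r+td\lceil\log q\rceil$ bits.

**Theorem 5.1.** *Fix any decomposition and $\epsilon,\delta\in(0,1)$. Let $t=\lceil (r+\log(1/\delta))/\epsilon^2\rceil$ and $k\ge1$.*

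- ***Completeness.*** *For each $A$, with probability at least $1-\delta$ over the setup, every $B$ of any size satisfies*
$$g(A,B)\ge\phi(A)-\epsilon .$$
- ***Soundness.*** *For every setup and every $A$, some path critic $B$ satisfies*
$$g(A,B)\le\phi(A)\le\operatorname{acc}(A).$$

Because soundness holds for every setup, Alice could supply the shifts herself as part of her strategy.

The next theorem reverses the order of the quantifiers in soundness. A *clone test* is a pair $(v,A')$ consisting of a node and a strategy in $\mathcal A$. To run it, Bob first walks to $v$. From then on he selects the first child whose label from Alice differs from its label under $A'$, or the first child if none differs.

A *clone critic* stores $b$ and one clone test for each index $i$, opening $w$ and descent, for a total of $tKk$ tests. Like the estimator of [BIP+25], it is a circuit whose gates may call strategies in $\mathcal A$. Its size is $tKk\cdot\operatorname{poly}(n,r,d,q)$, up to logarithmic factors.

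**Theorem 5.2.** *Suppose that the decomposition has $K$ arguments. For every finite $\mathcal A$ and every setup, there is one distribution $\tau$ on clone critics such that*
$$g(A,\tau)\le\operatorname{acc}(A)+(3/4)^k\qquad\text{for all }A\in\mathcal A .$$

Neither soundness statement assumes that any strategy can answer the subclaims.

**Corollary 5.3.** *Suppose that the decomposition is $\mathcal A$-provable with probability $1-\gamma$, and take $t$ as in Theorem 5.1. With probability at least $1-\delta$ over the setup, the following hold.*

1. *If $\mathcal B$ contains the path critics, Alice's accuracy at every $\alpha$-approximate Stackelberg equilibrium is at least $1-\gamma-\epsilon-2\alpha$.*
2. *If there are $K$ arguments and $\mathcal B$ contains the clone critics, her accuracy at every $\alpha$-approximate Nash equilibrium is at least $1-\gamma-\epsilon-2\alpha-(3/4)^k$.*

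For worst-case correctness, provability cannot be weakened. Consider protocols with a polynomial-time verifier whose strategies are oracle circuits of a given polynomial size. Say that such a protocol *certifies* $L$ if it has thresholds $c_1\ge c_0+1/\operatorname{poly}(n)$ with two properties. Some pure strategy has guarantee at least $c_1$, and every pure strategy with guarantee above $c_0$ answers all inputs correctly.

**Theorem 5.4.** *Some protocol certifies $L$ if and only if $L$ has a decomposition of polynomial depth and width on which a polynomial-size oracle circuit has no flaw for any input. The translations between protocols and decompositions do not depend on $\mathcal O$.*

### 5.2 When stability is necessary

An *$(S,T)$-protocol*, for $S,T\ge1$, is any two-player zero-sum protocol with payoffs in $[0,1]$ that obeys the following limits.

- Each player has at most $2^S$ strategies. These sets are fixed before the oracle, but the choice from them may depend on it arbitrarily.
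- One debate makes at most $T$ oracle queries, counting those of the verifier and both debaters. Computing $A(x)$ also takes at most $T$ queries.

The protocol may cross-examine or rewind the debaters, and it may use unlimited computation.

Fix any $\rho$-sensitive tree of depth $d$, and let $\mu$ be uniform. The problem $\Pi_K$ has one copy of this tree for each $(x,a,j)\in\{0,1\}^n\times\{0,1\}\times[K]$. Each leaf of each copy is a separate oracle query. The answer $L(x)$ is the bit $a$ for which some copy $(x,a,j)$ evaluates to 1. With $j$ as the implicit proof, this decomposition has $2K$ arguments.

Call an oracle *easy* if, for one pair $(a,j)$, every copy $(x,a,j)$ has the reference labels and all other copies evaluate to 0. An honest prover is then flawless on every input by reciting those labels. Call a protocol *local* if each debate draws $x\sim\mu$ and queries only the copies belonging to $x$, and the computation of $A(x)$ also queries only those copies.

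**Theorem 5.5.** *Let $0<\alpha<1$ and $T\le\alpha\rho^d/50$. Consider an $(S,T)$-protocol for $\Pi_K$ in any of the following cases.*

- *(a) **Many arguments:** $K\ge3TS^2(100/\alpha)^5$.*
- *(b) **No choice of input:** $K=1$, the protocol is local, and $2^n\ge S(100/\alpha)^2$.*
- *(c) **Little memory:** $K=1$ and $4^ST\le\alpha\rho^d/50$.*

*There is a distribution on easy oracles, independent of the protocol, and an $\alpha$-approximate Nash equilibrium for each oracle, such that Alice's expected accuracy is at most $0.6$. In cases (b) and (c), the same holds for Stackelberg equilibria.*

Suppose that the rules have fractional block sensitivity exactly $\rho$. Theorem 5.2, FBS debate and part (a) then determine the resources $S+T$ needed for correctness at Nash equilibrium with small constant $\alpha$. They are
$$\min(K,\rho^d)^{\Theta(1)},$$
up to factors polynomial in $n$, $d$ and $q$, and the $\log K$ bits needed to name an argument. At Stackelberg equilibrium, polynomial resources suffice.

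### 5.3 Consequences for training with audit debate

**A training set suffices.** Draw $2^r\ge(\log|\mathcal A|+\log(4/\delta))/\epsilon^2$ samples from $\mu$ and let $G$ index them. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirical $\phi$ and $\operatorname{acc}$ are within $\epsilon$ of their true values for all $A$. Corollary 5.3 then holds with a further loss of $2\epsilon$. For constant $\epsilon$ and $\delta$, the path critic stores only $O(\log\log|\mathcal A|)$ paths.

**Finding Bob can be hard.** Given the true values of subclaims, a flaw in a wrong answer can be found with $dq$ lookups by following wrong labels downward. Without them, the search can take $\Omega(\rho^d)$ queries [LXCB26]. A high payoff therefore certifies accuracy only to the extent that Bob has been trained to a best response. FBS debate needs no such assumption, so it remains preferable when $\rho^d$ is affordable.

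## 6 Technical Overview

**Soundness via choice of input.** A small circuit cannot know where the flaw lies for a random input, but it can know this for a few inputs. In the primality example, a Bob who could name any input would multiply two primes of his own. That rule would also defeat an honest Alice who errs on a single input, so Bob's choice must be constrained.

**Completeness via random shifts.** Each of Bob's $2^r$ batches consists of $t$ independent samples. When $t$ is about $r/\epsilon^2$, none of them overstates the honest Alice's error by more than $\epsilon$. Conversely, every member of a random batch has distribution $\mu$. Some batch therefore reveals at least the true error rate of any strategy.

**Error correction via self-play.** Against a mixed strategy, local checks only bound the error probability at a node by roughly the sum of the error probabilities at its children. This gives exponential growth, which stability slows but does not stop.

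Self-play adds a second constraint. If a label is wrong with probability $e$, two independent copies of Alice disagree on it with probability $2e(1-e)$. Following the disagreement exposes one of them. A successful Alice must therefore keep $e$ near 0 or near 1 at every node. The local checks prevent a jump from one extreme to the other, so $e$ stays near 0 at every depth.

**Why many arguments defeat every protocol.** Two copies of Alice that choose different arguments do not contradict each other. Alice can therefore randomize over more flawed arguments than Bob can store. The difficulty in proving this is that the two strategies may jointly reveal a hidden flaw, for example through checksums of all the flaw locations. We handle this by resampling many locations at once, conditioned on one player's strategy.

## 7 Discussion and Open Problems

**Theoretical.** Our upper and lower bounds at Nash equilibrium differ by a polynomial in $K$, and the right exponent is open. We also retain the assumption that Alice is flawless on most inputs, which leaves open the case of a prover with a few harmless flaws on every input. The main question is whether natural assumptions on trained models let Bob find a best response quickly.

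**Empirical.** The proofs suggest three experiments: let the critic choose among representative batches and retain the flaws it finds, restrict the prover's freedom to choose a decomposition, and have the critic follow disagreements between independently sampled provers.

**Zooming out.** A safety case based on debate needs both a correct equilibrium and evidence that training reached it. Stability has been used to supply the first. Our results show that its essential role is in the second, and in settings where Alice can randomize over many arguments or Bob cannot choose the input.

## A Proof of Theorem 5.1

Write $x_{b,i}=G(b\oplus s_i)$. Let $\phi_b(A)$ be the fraction of indices $i$ for which $A$ has no flaw on $x_{b,i}$.

**Completeness.** For fixed $b$, the inputs $x_{b,1},\dots,x_{b,t}$ are independent samples from $\mu$. By Hoeffding's inequality and a union bound,
$$\Pr[\exists b:\ \phi_b(A)<\phi(A)-\epsilon]\le2^re^{-2t\epsilon^2}\le\delta .$$
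Alice wins on an input where she has no flaw, however Bob descends. Once he announces $b$, her expected payoff is therefore at least $\phi_b(A)$.

**Soundness.** Fix the shifts. For uniform $b$, each $x_{b,i}$ has distribution $\mu$, so $\mathbb E_b\,\phi_b(A)=\phi(A)$. Choose $b$ with $\phi_b(A)\le\phi(A)$. Whenever $A$ has a flaw on $x_{b,i}$, store a path through it. This critic gives Alice payoff $\phi_b(A)$, and (2) completes the proof. ∎

## B Proof of Theorem 5.2 and Corollary 5.3

**Lemma B.1 (Self-play).** *Fix $x$ and an opening $w$ whose answer is not $L(x)$. Let $\sigma$ be any distribution on strategies that open with $w$ on $x$. Some clone test visits a flaw of $A\sim\sigma$ with probability at least $1/4$.*

*Proof.* The queries, rules and implicit proof are fixed by $(x,w)$, so each strategy is a labeling of the same tree. Suppose that every clone test succeeds with probability less than $1/4$.

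For a node $v$, let $Z_v(A)$ list the labels of $v$ and of its children, if it has any. This list determines whether $v$ is a flaw. Draw $A,A'\sim\sigma$ independently, and let $P$ be the path taken by the test $(v,A')$ against $A$. Exchanging $A$ and $A'$ leaves $P$ unchanged.

We claim that if $Z_v(A)\ne Z_v(A')$, then $P$ contains a flaw of $A$ or of $A'$. The path reaches a node where the labels differ, namely $v$ or one of its children. If that node is internal and is a flaw of neither strategy, the labels differ at a child, and $P$ moves to such a child. If this continues to a leaf, one of the two labels disagrees with the test. This proves the claim.

By symmetry,
$$\Pr[Z_v(A)\ne Z_v(A')]\le2\Pr[P\text{ contains a flaw of }A]<\tfrac12 .$$
The largest atom of a distribution is at least its collision probability. Hence $Z_v(A)$ takes some value $z_v$ with probability greater than $1/2$. This value does not make $v$ a flaw, since otherwise walking to $v$ would succeed with probability greater than $1/2$.

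In particular, each node has a label of probability greater than $1/2$, and every entry of every $z_v$ is the majority label of its node. The majority labeling therefore has no flaw, so it equals $\operatorname{val}$. Its root label is 1. By Definition 4.1, the answer of $w$ is $L(x)$, a contradiction. ∎

*Proof of Theorem 5.2.* Fix a mixed strategy $\sigma$. For each $x$ and each wrong opening $w$ of positive probability, condition $\sigma$ on that opening and take the test from Lemma B.1. Condition further on surviving that test, and apply the lemma again. Continue until there are $k$ tests or no strategy survives. Given the opening $w$, Alice survives all the tests with probability at most $(3/4)^k$.

Let $B_b$ announce $b$ and store these tests for $x_{b,1},\dots,x_{b,t}$, filling unused entries arbitrarily. Then
$$g(\sigma,B_b)\le\frac1t\sum_{i=1}^t\Pr_{A\sim\sigma}[A(x_{b,i})=L(x_{b,i})]+(3/4)^k .$$
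Over uniform $b$, the right side averages to $\operatorname{acc}(\sigma)+(3/4)^k$. So for every $\sigma$, some clone critic $B$ has $g(\sigma,B)-\operatorname{acc}(\sigma)\le(3/4)^k$. The minimax theorem, applied to the finite game with payoff $g(A,B)-\operatorname{acc}(A)$, gives $\tau$. ∎

*Proof of Corollary 5.3.* With probability at least $1-\delta$, completeness gives $\underline g(A^*)\ge1-\gamma-\epsilon$. By (1), Alice's equilibrium strategy has guarantee at least $1-\gamma-\epsilon-2\alpha$. In case 1, Theorem 5.1 bounds this guarantee by her accuracy. In case 2, Theorem 5.2 bounds it by her accuracy plus $(3/4)^k$. ∎

## C Proof of Theorem 5.4

Given a decomposition, run audit debate with $G$ the identity, $t=k=1$ and $s_1=0$. A strategy has guarantee 1 if it has no flaw on any input, and guarantee 0 otherwise. This certifies $L$.

Conversely, take a protocol that certifies $L$. Suppose that its critics have $S$-bit descriptions and that a debate uses $r$ coins. Let $V(A,B,\omega)$ be the payoff with coins $\omega$, and set $t=\lceil(S+r+1)/(c_1-c_0)^2\rceil$. The implicit proof will be $u=(A,s_1,\dots,s_t)$. For an input $x$ and an answer $a$, let $P(B,b)$ be the predicate
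$$A(x)=a\quad\text{and}\quad\frac1t\sum_{i=1}^tV(A,B,b\oplus s_i)>c_0 .$$

If $P$ holds for all $(B,b)$, averaging over $b$ gives $\underline g(A)>c_0$, and so $a=L(x)$. Now take a strategy $A$ with $\underline g(A)\ge c_1$. For random shifts, the displayed inequality fails for some $(B,b)$ with probability at most $2^{S+r}e^{-2t(c_1-c_0)^2}<1$. Hence a single $u$ makes $P$ true for all $x$, $B$ and $b$ when $a=L(x)$.

The predicate $P$ is computed in polynomial time, and we may assume that it makes exactly $T$ oracle queries. For $z\in\{0,1\}^T$ and $h\in[T]$, define a leaf test as follows. Simulate $P(B,b)$ using $z$ as the oracle's answers. Output 1 if the simulation accepts, or if the true answer to its $h$-th query differs from $z_h$. Every $z$ other than the true sequence of answers has such a mismatch. Therefore $P$ holds for all $(B,b)$ exactly when
$$\bigwedge_{B,b,z}\ \bigvee_{h\in[T]}\operatorname{test}(B,b,z,h)=1 .$$

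Written as a binary tree, this formula is a decomposition of polynomial depth. The honest prover stores the good $u$ and labels every conjunction 1. She evaluates the nodes within a disjunction directly, since each disjunction has only $T$ leaves. This is a polynomial-size oracle circuit with no flaw. ∎

## D Proof of Theorem 5.5

Put $R=\rho^d$ and $\epsilon=\alpha/100$. A *small game* has at most $2^S$ strategies per player. Its payoff $g^W(A,B)$ under an oracle $W$ is the expected output of a $[0,1]$-valued algorithm that makes at most $T$ queries. Its *mixed value* is $\max_\sigma\underline g(\sigma)$, and its *pure value* is $\max_A\underline g(A)$.

We repeatedly use one fact. The difference $|g^W-g^{W'}|$ is at most the probability that the run on $W$ queries a position where the two oracles differ.

### D.1 From values to equilibria

**Lemma D.1.** *Let $W_0$ and $W_1$ be random easy oracles, with $L\equiv a$ under $W_a$. Suppose that the mixed value $v$ of every small game satisfies*
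$$|\mathbb E\,v(W_0)-\mathbb E\,v(W_1)|\le\alpha/10. \tag{3}$$
*Then every $(S,T)$-protocol has $\alpha$-approximate Nash equilibria of expected accuracy at most $0.6$ under $W_a$ for uniform $a$. The same holds for pure values and Stackelberg equilibria. For local protocols, (3) is needed only for local games.*

*Proof.* Let $\theta=\alpha/(1+\alpha)\ge\alpha/2$. For $c\in\{0,1\}$, let $v_c$ be the value of the game with payoff
$$(1-\theta)\,g(A,B)+\theta\Pr_x[A(x)=c].$$
This game is small, because a coin can decide which term to evaluate. It is local if the protocol is.

Under $W_a$, let $\sigma$ be optimal for the game with $c=1-a$, which rewards wrong answers. Then $\underline g(\sigma)$ is within $\theta/(1-\theta)=\alpha$ of the value of the original game. So $\sigma$ is part of an $\alpha$-approximate equilibrium, together with Bob's minimax strategy in the mixed case or his exact best responses in the pure case. Moreover,
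$$v_{1-a}=(1-\theta)\underline g(\sigma)+\theta(1-\operatorname{acc}(\sigma)),\qquad v_a\ge(1-\theta)\underline g(\sigma)+\theta\operatorname{acc}(\sigma).$$
Subtracting gives
$$\theta(2\operatorname{acc}(\sigma)-1)\le v_a(W_a)-v_{1-a}(W_a).$$
By (3) for $v_0$ and $v_1$, the right side has expectation at most $\alpha/10$. Thus $\mathbb E\operatorname{acc}(\sigma)\le0.6$. ∎

### D.2 Hidden flaws

Mark the root of the sensitive tree. Let every marked internal node mark a random set of its children, drawn as in Definition 4.4. Let $\mathcal D$ be the distribution of the resulting set of marked leaves. Flipping those leaves flips exactly the marked nodes, so the root becomes 0. Each leaf is marked with probability at most $1/R$. This is the composition of fractional block sensitivity used in [LXCB26].

**Cases (b) and (c).** Let $W_*$ give every copy the reference labels. Form $W_a$ by flipping an independent sample from $\mathcal D$ in each copy $(x,1-a,1)$. The queries of a run on $W_*$ are independent of these samples, so for each pair $(A,B)$,
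$$\mathbb E\,|g^{W_a}(A,B)-g^{W_*}(A,B)|\le T/R. \tag{4}$$
Both the pure and the mixed value change by at most the largest change in a payoff.

In case (c), sum (4) over the at most $4^S$ pairs. The left side of (3) is then at most $2\cdot4^ST/R\le\alpha/25$.

In case (b), locality makes $g^{W_a}(A,B)$ an average of $2^n$ independent $[0,1]$-valued variables. By the maximal inequality for subgaussian variables, the largest deviation of a payoff from its mean has expectation at most
$$\sqrt{\ln(2\cdot4^S)/2^{n+1}}\le2\epsilon .$$
Together with (4), this bounds the left side of (3) by $2T/R+4\epsilon\le\alpha/10$. Lemma D.1 now gives both cases.

### D.3 Many arguments

Draw independent sets $H_{a,j}\sim\mathcal D$ for $a\in\{0,1\}$ and $j\in[K]$, and write $H$ for the whole collection. Also draw independent uniform indices $j_0,j_1\in[K]$. To *damage* $(a,j)$ is to flip $H_{a,j}$ in the copy $(x,a,j)$ for every $x$.

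Let $W_a$ damage every pair except $(a,j_a)$, so that $W_a$ is easy and $L\equiv a$. Let $W_*$ damage every pair except $(0,j_0)$ and $(1,j_1)$.

**Lemma D.2.** *If $K\ge3TS^2/\epsilon^5$, the mixed value of every small game satisfies*
$$|\mathbb E\,v(W_0)-\mathbb E\,v(W_1)|\le2T/R+6\epsilon .$$

*Proof.* **Sparse strategies.** Let $m=\lceil S/\epsilon^2\rceil$. Each player has a strategy that is within $\epsilon$ of optimal and uniform on a list of $m$ pure strategies [LY94]. Indeed, $m$ samples from an optimal strategy fail with probability at most $2^Se^{-2m\epsilon^2}<1$. For every oracle $W$, fix such lists $\sigma(W)$ for Alice and $\tau(W)$ for Bob. Set $\sigma=\sigma(W_1)$ and $\tau=\tau(W_0)$. Each has entropy at most $mS$.

We will prove that
$$\mathbb E\,g^{W_*}(\sigma,\tau)\ge\mathbb E\,v(W_1)-T/R-3\epsilon. \tag{5}$$

**Resampling.** Let $\ell=\lceil mS/\epsilon^2\rceil$, so that $\ell\le3S^2/\epsilon^4\le K$. Let $J\subseteq[K]$ be a uniform $\ell$-set containing $j_0$. Let $Z$ consist of $J$, $j_1$, and all sets $H_{a,j}$ with $(a,j)\notin\{0\}\times J$.

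Using fresh randomness, draw $(H'_j)_{j\in J}$ from the conditional law of $(H_{0,j})_{j\in J}$ given $(Z,\sigma)$. Form $W'$ from $W_1$ by substituting these sets. Then $(W',\sigma)$ has the same law as $(W_1,\sigma)$, so $\sigma=\sigma(W')$. It follows that $g^{W'}(\sigma,\tau)\ge v(W')-\epsilon$, whatever $\tau$ is. Hence
$$\mathbb E\,g^{W'}(\sigma,\tau)\ge\mathbb E\,v(W_1)-\epsilon. \tag{6}$$

**Comparing the oracles.** Let $Q$ be the set of queries in a run of $(\sigma,\tau)$ on $W_*$. It is determined by $H$, $j_0$, $j_1$ and the coins of the run. The oracles $W'$ and $W_*$ can differ in only two kinds of position.

First, they can differ in the copies $(x,0,j)$ with $j\in J\setminus\{j_0\}$. Given everything that determines $Q$, each $j\ne j_0$ lies in $J$ with probability at most $\ell/K$. So $Q$ meets these copies with probability at most $T\ell/K\le\epsilon$.

Second, they differ at the leaves $H'_{j_0}$ of the copies $(x,0,j_0)$. Let $\mathcal D_j$ be the conditional law of $H_{0,j}$ given $(Z,\sigma)$. Given $Z$, the sets $H_{0,j}$ for $j\in J$ are independent with law $\mathcal D$. Their mutual informations with $\sigma$ therefore sum to at most its entropy:
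$$\mathbb E\sum_{j\in J}\operatorname{KL}(\mathcal D_j\,\|\,\mathcal D)\le mS .$$
The pair $(J,j_0)$ is independent of $(H,j_1)$, so $j_0$ is uniform in $J$ given $(Z,\sigma)$. The inequalities of Pinsker and Jensen then give
$$\mathbb E\,d_{\rm TV}(\mathcal D_{j_0},\mathcal D)\le\sqrt{mS/\ell}\le\epsilon .$$
Given $H$, $j_0$, $j_1$, $J$ and the coins, the set $Q$ is fixed and $H'_{j_0}$ has law $\mathcal D_{j_0}$. A sample from $\mathcal D$ meets a fixed set of at most $T$ leaves with probability at most $T/R$. So $Q$ meets $H'_{j_0}$ with probability at most $T/R+\epsilon$ overall.

These two bounds and (6) prove (5).

**The other player.** Repeat the argument for $\tau$, resampling the sets $H_{1,j}$ on a random $\ell$-set containing $j_1$. This gives
$$\mathbb E\,g^{W_*}(\sigma,\tau)\le\mathbb E\,v(W_0)+T/R+3\epsilon .$$
With (5), we obtain $\mathbb E\,v(W_1)-\mathbb E\,v(W_0)\le2T/R+6\epsilon$. Exchanging the answers 0 and 1 gives the reverse inequality. ∎

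In case (a), $2T/R+6\epsilon\le\alpha/25+3\alpha/50=\alpha/10$. Thus (3) holds, and Lemma D.1 completes the proof of Theorem 5.5. ∎
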